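# Collinear Freezing in the XY Spin-Glass with Slow, Weakly Biased Couplings at Replica Number n ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the infinite-range XY spin-glass with fast spins and slow stochastic couplings stays isotropic when it freezes, as its replica solution assumes. Let $n$ be the ratio of the spin temperature to the coupling temperature. For every real $n\ge2$, provided the quenched biases on the couplings are absent or weaker than the coupling temperature, we prove that it does not: the frozen moments are collinear and there is nematic long-range order. In this regime we obtain the exact free energy and show that freezing is first order, even at $n=2$. For arbitrary bias strength and all $n>0$ we prove two weaker statements. The non-collinear part of the frozen order is bounded by a multiple of the coupling temperature, and nematic order appears when both temperatures are low.

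---

Spin systems whose couplings adapt slowly to the spin correlations have been studied as models of learning and of partially annealed magnets (see e.g. [1–4]). Their stationary state involves a power $Z^n$ of the spin partition function, where $n$ is a ratio of two temperatures. For Ising spins such moments are well understood [5], also rigorously [6–8]. The XY model was analysed with replicas by Jongen, Bollé and Coolen [9], and in more detail in [10]. These authors assume that the frozen state is isotropic once averaged over sites. They obtain a phase diagram much like the Ising one, with a paramagnet, a phase SG1 in which only the spins freeze, and a phase SG2 in which the couplings freeze too. Their freezing transition changes from second to first order at $n=2$.

In this letter we ask whether the assumption of isotropy is true. Couplings that respond to $\langle\mathbf S_i\cdot\mathbf S_j\rangle$ reward parallel and antiparallel pairs and gain nothing from perpendicular ones, so they may select an axis. Related effects are the antiphase clusters of deterministic oscillators with Hebbian couplings [11] and colour symmetry breaking in the quenched Potts glass [12]. We show that, for $n\ge2$ and weak biases, an axis is selected as soon as the spins freeze. The main step compares a Ward identity with the curvature of the free energy in an anisotropic direction. We also give bounds valid for any bias strength. No replica Ansatz is used.

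---

We consider $N$ spins $\mathbf S_i=(\cos\theta_i,\sin\theta_i)$, arranged as the rows of an $N\times2$ matrix $S$. For given couplings they are in equilibrium at temperature $T=1/\beta$, with averages $\langle\cdot\rangle$ and partition function
$$Z(J)=\mathrm{Tr}\,\exp\Big[\beta\sum_{i<j}J_{ij}\,\mathbf S_i\cdot\mathbf S_j\Big],\qquad \mathrm{Tr}=\int\prod_i\frac{d\theta_i}{2\pi}.$$
As in [9], the couplings obey
$$\dot J_{ij}=N^{-1}\langle\mathbf S_i\cdot\mathbf S_j\rangle-\mu(J_{ij}-B_{ij})+N^{-1/2}\eta_{ij},$$
with independent white noises of strength $2\tilde T=2/\tilde\beta$. The quenched biases $B_{ij}$ are independent centred Gaussians of variance $\tilde B/N$. We put
$$n=\tilde\beta/\beta,\qquad \tilde J=\tilde T/\mu,\qquad t=\beta^2(\tilde J+\tilde B).$$

In the stationary state $J=B+W$, where the law of $W$ is that of independent centred Gaussians of variance $\tilde J/N$, reweighted by $Z(B+W)^n$. The thermodynamics is therefore generated by
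$$\tilde Z(B)=E_W\,Z(B+W)^n,\qquad p_N=N^{-1}E_B\log\tilde Z .\tag{1}$$
Here $E_W,E_B,\dots$ are plain Gaussian averages. A bar denotes the stationary average over $J$ at fixed $B$, and $\mathbb E[\cdot]=E_B\overline{(\cdot)}$. Matrix norms are Frobenius norms.

Since the model is $O(2)$ invariant, we use invariant order parameters. The first is the modulus of the nematic moment
$$\psi=N^{-1}\sum_j e^{2i\theta_j}.$$
The others are the eigenvalues $g_1\ge g_2\ge\dots\ge0$ of $G/N$, where $G_{ij}=\langle\mathbf S_i\cdot\mathbf S_j\rangle$. They sum to one. The spins are *frozen* if $g_1$ stays positive as $N\to\infty$. The frozen order is *collinear* if
$$\sum_{j\ge2}g_j^2=\min_{m\in\mathbb R^N}\frac1{N^2}\sum_{i,j}\big(\langle\mathbf S_i\cdot\mathbf S_j\rangle-m_im_j\big)^2$$
tends to zero, so that the correlations are those of scalar moments. The Ansatz of [9,10], with Edwards–Anderson parameter $q_1$, corresponds instead to $\psi=0$ and $g_1=g_2=q_1/2$.

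To state the results we define, for $\gamma,\lambda\ge0$ and a standard Gaussian $z$,
$$f(\gamma,\lambda)=\log E_z\Big[\int\frac{d\theta}{2\pi}\,e^{z\sqrt\gamma\cos\theta-\frac\gamma2\cos^2\theta+\frac\lambda4\cos2\theta}\Big]^n,$$
$$w(\gamma,\lambda)=\frac{n(n-1)}4\gamma^2+\frac n8\lambda^2,\qquad \frac1{t_c}=\sup_{(\gamma,\lambda)\ne0}\frac fw .$$
The effect of quenching the biases is measured by $D_N=\log E_B\tilde Z-E_B\log\tilde Z\ge0$.

**Theorem 1.** *Let $n\ge2$ be real and suppose that $D_N=o(N)$. The latter holds whenever $\tilde T>\sqrt{\tilde B}$, and in particular at all temperatures if $\tilde B=0$. Then, as $N\to\infty$:*

*(a) $p_N\to nt/8+\max_{\gamma,\lambda\ge0}\,[f-w/t]$.*

*(b) $\sum_{j\ge2}g_j^2\to0$ in probability.*

*(c) One has $0<t_c<4$. For $t<t_c$, both $g_1$ and $|\psi|$ tend to zero in probability. For $t>t_c$, both exceed some $\delta>0$ with probability tending to one. The same $\delta$ serves on any bounded interval $(t_c,t']$, so both order parameters jump at $t_c$.*

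**Theorem 2.** *For all $n>0$, $T>0$ and $\tilde B\ge0$,*
$$\limsup_N\ \mathbb E\sum_{j\ge2}g_j^2\le2\mu\sqrt{\tilde J+\tilde B},\qquad \mu=\tilde T/\tilde J.\tag{2}$$
*If moreover $\mu T\le1$, then*
$$\liminf_N\ \mathbb E\langle|\psi|^2\rangle\ge1-8\mu\sqrt{\tilde J+\tilde B}-4\mu T\log\frac9{\mu T}.\tag{3}$$

To prove Theorem 1 we remove the biases, derive a variational formula with matrix order parameters, and show that its maximizers determine $|\psi|$ and the $g_j$. These three stages need only $n>1$. We then classify the maximizers for $n\ge2$.

---

We begin with the biases, assuming $\tilde\beta^2\tilde B<1$. For $i,k<N$ put $x_i=\mathbf S_i\cdot\mathbf S_N$. Then $\partial\bar G_{iN}/\partial B_{kN}=\beta L_{ik}$, where
$$L_{ik}=\overline{\langle x_ix_k\rangle-\langle x_i\rangle\langle x_k\rangle}+n\Big[\overline{\langle x_i\rangle\langle x_k\rangle}-\overline{\langle x_i\rangle}\ \overline{\langle x_k\rangle}\Big].$$
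For any real vector $a$ we have
$$0\le\sum_{i,k<N}a_iL_{ik}a_k\le n\,\overline{\Big\langle\Big(\sum_ia_ix_i\Big)^2\Big\rangle}\le n\sum_{i,k<N}a_i\bar G_{ik}a_k,$$
so $\|L\|\le n\|\bar G\|$.

Reversing $\mathbf S_N$ and all $W_{kN}$ shows that $\bar G_{iN}$ is an odd function of the vector $(B_{kN})_{k<N}$. The Gaussian Poincaré inequality in this vector, together with symmetry between sites, gives
$$\frac{E_B\|\bar G\|^2}N-1=\sum_{i<N}E_B\bar G_{iN}^2\le\frac{\beta^2\tilde B}NE_B\|L\|^2\le\tilde\beta^2\tilde B\,\frac{E_B\|\bar G\|^2}N .$$
Hence $E_B\|\bar G\|^2\le N/(1-\tilde\beta^2\tilde B)$.

Now vary $\tilde B$ at fixed $\beta$, $n$ and $\tilde J+\tilde B$. This leaves $E_B\tilde Z$ unchanged, and Gaussian integration by parts gives
$$\frac{dD_N}{d\tilde B}=\frac{\tilde\beta^2}{2N}\sum_{i<j}E_B\bar G_{ij}^2 .$$
Integrating from $\tilde B=0$ shows that $D_N$ is bounded in $N$, as required in Theorem 1.

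---

Next we compute $E_B\tilde Z$. The formula is a matrix version of the one known for Ising spins [6], and we derive it by the adaptive interpolation and Hamilton–Jacobi methods of [13,14].

On pairs $y=(\Lambda,\Gamma)$ of symmetric $2\times2$ matrices we use the scalar product
$$(y,y')=\tfrac n2\big[\mathrm{tr}\,\Lambda\Lambda'+(n-1)\,\mathrm{tr}\,\Gamma\Gamma'\big],$$
with its norm $|y|$, gradient $\nabla$ and Laplacian $\Delta$. Let $\mathcal C$ be the cone $\Gamma\succeq0$. Let $\mathcal K\subset\mathcal C$ consist of the pairs of positive semidefinite matrices with traces at most one. For $\tau\ge0$ and $y\in\mathcal C$ define
$$\Psi_N(\tau,y)=\frac1N\log E_{z,h}\Big[\mathrm{Tr}\,e^{\sqrt{\tau/N}\sum_{i<j}z_{ij}\mathbf S_i\cdot\mathbf S_j+\sum_i\{\mathbf h_i\cdot\mathbf S_i+\frac12\mathbf S_i\cdot(\Lambda-\Gamma)\mathbf S_i\}}\Big]^n ,$$
where the $z_{ij}\sim\mathcal N(0,1)$ and $\mathbf h_i\sim\mathcal N(0,\Gamma)$ are independent. Then $\Psi_N(t,0)=p_N+D_N/N$, while $\phi(y)=\Psi_N(0,y)$ is a single-site quantity. In this enlarged system, $\mathbb E$ again means the Gaussian average reweighted by the $n$th power of the partition function.

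Let $S^1,S^2,\dots$ be independent copies of the spins with the same disorder. Put $R^{\alpha\alpha'}=(S^\alpha)^{\mathsf T}S^{\alpha'}/N$ and $R=(R^{11},R^{12})$. Integration by parts gives
$$\nabla\Psi_N=\mathbb E\langle R\rangle\in\mathcal K,\qquad \partial_\tau\Psi_N=\tfrac12|\nabla\Psi_N|^2+\tfrac12V_N-\frac{n^2}{4N}.\tag{4}$$
Here $V_N=\mathbb E\langle|R-\mathbb E\langle R\rangle|^2\rangle$, with $|\cdot|$ extended to non-symmetric matrices through the Frobenius norm.

For a symmetric matrix $A$ put $\rho^{\alpha\alpha'}=\mathrm{tr}\,AR^{\alpha\alpha'}$. Differentiating once more,
$$\partial^2_{(A,0)}\Psi_N=\frac{Nn}4\Big\{\mathbb E\big\langle(\rho^{11}-\langle\rho^{11}\rangle)^2\big\rangle+n\,\mathrm{Var}\langle\rho^{11}\rangle\Big\},\tag{5}$$
$$\partial^2_{(0,A)}\Psi_N=\frac{Nn(n-1)}4\Big\{\mathbb E\big\langle2(\rho^{12})^2+4(n-2)\rho^{12}\rho^{13}+(n-2)(n-3)\rho^{12}\rho^{34}\big\rangle-n(n-1)\big(\mathbb E\langle\rho^{12}\rangle\big)^2\Big\}.\tag{6}$$
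These and all higher derivatives extend continuously to the boundary of $\mathcal C$.

We claim that, with $C$ depending only on $n$,
$$V_N\le C(\Delta\Psi_N/N)^{1/2}.\tag{7}$$
Write $\rho^{12}=\rho_0+\rho_1(S^1)+\rho_1(S^2)+\rho_2(S^1,S^2)$, where $\rho_1$ and $\rho_2$ have zero thermal mean in each argument. The braces in (6) become
$$n(n-1)\,\mathrm{Var}\,\rho_0+4(n-1)\,\mathbb E\langle\rho_1^2\rangle+2\,\mathbb E\langle\rho_2^2\rangle ,$$
a sum of non-negative terms. So the variances of $R^{11}$ and of the symmetric matrix $\langle R^{12}\rangle$ are at most $C\Delta\Psi_N/N$.

Let $\Sigma_1,\Sigma_2$ be the thermal covariance matrices of the two columns of $S$. The choices $A=\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$ give $\langle\rho_2^2\rangle=\|\Sigma_l\|^2/N^2$, so $\mathbb E\|\Sigma_l\|^2/N^2$ obeys the same bound. Each entry of
$$R^{12}-\langle R^{12}\rangle=N^{-1}\big[(S^1-\langle S\rangle)^{\mathsf T}S^2+\langle S\rangle^{\mathsf T}(S^2-\langle S\rangle)\big]$$
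has thermal mean square at most $4\max_l\|\Sigma_l\|/N$. Since $V_N$ is bounded, (7) follows.

We can now show that
$$\Psi(\tau,y):=\lim_N\Psi_N(\tau,y)=\max_{X\in\mathcal K}\Big[\phi(y+\tau X)-\frac\tau2|X|^2\Big],\tag{8}$$
and that $\mathcal K$ may be replaced by $\mathcal C$. For any $X\in\mathcal C$, (4) shows that $u\mapsto\Psi_N(u,y+(\tau-u)X)$ has derivative at least $-\frac12|X|^2-n^2/4N$. This gives the lower bound.

For the upper bound, take a small ball $\mathcal B$ in the interior of $\mathcal C$, close to $y$. For $y_0\in\mathcal B$ solve $dy_u/du=\nabla\Psi_N(\tau-u,y_u)$ on $[0,\tau]$. The velocity lies in $\mathcal K$, so the solution stays in the interior of $\mathcal C$ and in a bounded set independent of $N$. The map $y_0\mapsto y_\tau$ is injective, with Jacobian $\exp\int_0^\tau\Delta\Psi_N\,du$. Comparing volumes, for each $N$ there is a $y_0\in\mathcal B$ for which this integral is below a constant independent of $N$. Along that trajectory, (4) and (7) give
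$$\Psi_N(\tau,y_0)\le\phi(y_\tau)-\frac12\int_0^\tau\Big|\frac{dy_u}{du}\Big|^2du+O(N^{-1/2})\le\phi(y_0+\tau X)-\frac\tau2|X|^2+O(N^{-1/2}),$$
where $X=(y_\tau-y_0)/\tau\in\mathcal K$. As $\Psi_N$ and $\phi$ are uniformly Lipschitz in $y$, shrinking $\mathcal B$ to $y$ proves (8).

Thus, if $D_N=o(N)$, then $p_N$ tends to the maximum over $\mathcal C$ of
$$\Phi_t(X)=\phi(tX)-\tfrac t2|X|^2,\qquad X=(P,Q).$$
Every local maximum, even on the boundary of $\mathcal C$, satisfies the saddle-point equation
$$X=\nabla\phi(tX).\tag{9}$$
Indeed, the segment from $X$ to $\nabla\phi(tX)$ lies in $\mathcal C$, and the initial slope of $\Phi_t$ along it is $t|\nabla\phi(tX)-X|^2$. Let $\mathcal M\subset\mathcal K$ be the set of global maxima and $d(\cdot)$ the distance to $\mathcal M$.

---

We return to the original system and identify the physical meaning of $\mathcal M$.

**Lemma 1.** *Let $n>1$ and $D_N=o(N)$. Then the $\ell^2$ distance from $(|\psi|,g_1,g_2,g_3,\dots)$ to the set*
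$$\{(P_+-P_-,\,Q_+,\,Q_-,\,0,\dots):(P,Q)\in\mathcal M\}$$
*tends to zero in probability. Here $P_+\ge P_-$ and $Q_+\ge Q_-$ are the eigenvalues of $P$ and $Q$.*

*Proof.* Fix $k$ and let $\Pi$ project on the $k$ leading eigenvectors of $G$. Put
$$X_k=\Big(R^{11},\frac{S^{\mathsf T}\Pi S}N\Big)\in\mathcal K,\qquad U=\frac{\Pi SS^{\mathsf T}\Pi}N,\qquad \mathcal E=\frac{n\beta}{2tN}\sum_{i<j}J_{ij}\,\mathbf S_i\cdot\mathbf S_j .$$
We shall bound the mean of $\mathcal E$ from below and from above.

Let $\mathbb E_0$ refer to the unbiased system described by $\Psi_N(t,0)$. Fix $y=(\Lambda,\Gamma)\in\mathcal K$ and a small $\epsilon>0$, and put $t_\epsilon=t(1-\epsilon/2t)^2$. Let $F$ be the ratio of the partition functions at $(t_\epsilon,\epsilon y)$ and $(t,0)$. For an $N\times2$ matrix $m$ depending only on $J$, with rows $\mathbf m_i$, let $\omega=\exp[(n-1)\sum_i\mathbf h_i\cdot\mathbf m_i]$. Hölder's inequality gives
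$$E_hF^n\ge(E_hF\omega)^n\big/(E_h\omega^{n/(n-1)})^{n-1}.$$
Performing the Gaussian integrals, we get
$$e^{N[\Psi_N(t_\epsilon,\epsilon y)-\Psi_N(t,0)]}\ge\mathbb E_0\Big\langle\exp\epsilon\Big[-\frac Nn\mathcal E+\frac N2\mathrm{tr}\,\Lambda R^{11}+\frac{n-1}2\mathrm{tr}\,\Gamma(2m^{\mathsf T}S-m^{\mathsf T}m)\Big]\Big\rangle^n .$$

If $m=\Pi m$, the last trace equals $\mathrm{tr}\,\Gamma[S^{\mathsf T}\Pi S-(\Pi S-m)^{\mathsf T}(\Pi S-m)]$. The matrix $\Pi S$ lies in a $2k$-dimensional ball of radius $\sqrt N$, which has a net of mesh one with at most $(9N)^k$ points. Using Jensen's inequality and summing over $m$ in this net, we obtain
$$\limsup_N\frac nN\log\mathbb E_0\big\langle e^{\frac{\epsilon N}n[(y,X_k)-\mathcal E]}\big\rangle\le\Psi(t_\epsilon,\epsilon y)-\Psi(t,0).\tag{10}$$
The right derivative in $\epsilon$ of the maximum (8) is the largest derivative among its maximizers. By (9), the right-hand side of (10) therefore equals
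$$\epsilon\max_{X\in\mathcal M}\big[(y,X)-\tfrac12|X|^2\big]+o(\epsilon)=\tfrac\epsilon2\big[|y|^2-d(y)^2\big]+o(\epsilon).$$

For a finite set $\mathcal Y\subset\mathcal K$ let
$$\xi=\max_{y\in\mathcal Y}\big[(y,X_k)-\mathcal E-\tfrac12|y|^2+\tfrac12d(y)^2\big].$$
The law of $(J,S)$ under $\mathbb E_0$ is obtained from the true one by reweighting $B$ with $\tilde Z/E_B\tilde Z$. The relative entropy of the true law with respect to it is thus at most $D_N$, and
$$\mathbb E\langle\xi\rangle\le\frac n{\epsilon N}\Big[D_N+\log\mathbb E_0\big\langle e^{\epsilon N\xi/n}\big\rangle\Big].$$
Letting $N\to\infty$ and then $\epsilon\to0$, (10) gives $\limsup_N\mathbb E\langle\xi\rangle\le0$. Taking for $\mathcal Y$ ever finer nets, and for $y$ the point nearest to $X_k$, we find
$$\mathbb E\big\langle|X_k|^2+d(X_k)^2\big\rangle\le2\,\mathbb E\langle\mathcal E\rangle+o(1).\tag{11}$$

On the other hand, integration by parts in $W_{ij}$ and $B_{ij}$ gives
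$$\mathbb E[J_{ij}G_{ij}]=\frac t{\beta N}\mathbb E\big[\langle(\mathbf S_i\cdot\mathbf S_j)^2\rangle+(n-1)G_{ij}^2\big]-\frac{n\beta\tilde B}NE_B\bar G_{ij}^2 ,$$
so $2\,\mathbb E\langle\mathcal E\rangle\le\mathbb E\langle|R|^2\rangle$. Since $\langle\|R^{12}\|^2\rangle=\|G/N\|^2$ and $\|S^{\mathsf T}\Pi S/N\|=\|U\|$, we also have
$$\big\langle|R|^2-|X_k|^2\big\rangle=\frac{n(n-1)}2\Big[2\sum_{j>k}g_j^2-\big\langle\|G/N-U\|^2\big\rangle\Big].$$
Inserting this in (11), and using $\sum_{j>k}g_j^2\le1/k$, yields
$$\limsup_N\ \mathbb E\Big\langle d(X_k)^2+\frac{n(n-1)}2\|G/N-U\|^2\Big\rangle\le\frac{n(n-1)}k .$$

The eigenvalues of $R^{11}$ are $\frac12(1\pm|\psi|)$, and the non-zero eigenvalues of $U$ are those of $S^{\mathsf T}\Pi S/N$. The ordered spectrum of a symmetric matrix is 1-Lipschitz in the Frobenius norm (Hoffman–Wielandt). Letting $k\to\infty$ completes the proof. ∎

---

We come to the stability analysis, which is the central step.

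**Lemma 2.** *Let $n\ge2$. Up to a rotation, every local maximum of $\Phi_t$ on $\mathcal C$ has the form*
$$P=\tfrac12\,\mathrm{diag}(1+v,1-v),\qquad Q=\mathrm{diag}(q,0),\tag{12}$$
*where either $q=v=0$, or $q>0$ and $v>0$.*

*Proof.* Put $(\Lambda,\Gamma)=t(P,Q)$, $K=\Lambda-\Gamma$ and $\mathbf S=(c,s)$. All averages now refer to a single spin with partition function $Y(\mathbf h)=\mathrm{Tr}\exp[\mathbf h\cdot\mathbf S+\frac12\mathbf S\cdot K\mathbf S]$. Equation (9) reads
$$P=\mathbb E\langle\mathbf S\mathbf S^{\mathsf T}\rangle,\qquad Q=\mathbb E\big[\langle\mathbf S\rangle\langle\mathbf S\rangle^{\mathsf T}\big].$$
Choose axes with $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2)$. Signs will be found by separating the signs of $c$ and $s$ from their moduli, a device familiar from correlation inequalities [15].

*(i) $\Lambda$ is diagonal too.* If $\Gamma=0$ this is a choice of axes. Otherwise suppose $\Lambda_{12}\neq0$; after a reflection, $\Lambda_{12}>0$. Averaging over the signs of $c$ and $s$ gives $Y(h_1,\pm h_2)=a\pm b$, where
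$$a=\mathrm{Tr}\,\cosh(h_1c)\cosh(h_2s)\cosh(\Lambda_{12}cs)\,e^{\frac12(K_{11}c^2+K_{22}s^2)}$$
and $b$ is the same expression with each $\cosh$ replaced by $\sinh$. For $h_1,h_2\ge0$ we have $a>b\ge0$, and the derivatives $a_l,b_l$ with respect to $h_l$ are non-negative.

Now $Q_{12}$ is a positive multiple of $E_h[Y^{n-2}\partial_1Y\,\partial_2Y]$. As $Y$ is even, it is a positive multiple of the Gaussian average, at $(|h_1|,|h_2|)$, of
$$(a+b)^{n-2}(a_1+b_1)(a_2+b_2)-(a-b)^{n-2}(a_1-b_1)(a_2-b_2)\ \ge\ 2(a-b)^{n-2}(a_1b_2+a_2b_1).$$
The right-hand side is positive for $\mathbf h\ne0$. This contradicts $Q_{12}=0$.

Since $K$ is diagonal, the signs of $c$ and $s$ are independent given the moduli. Hence $\langle c\rangle$ and $\langle s^2c\rangle$ have the sign of $h_1$, $\langle s\rangle$ and $\langle sc^2\rangle$ have the sign of $h_2$, and $\langle sc\rangle$ has the sign of $h_1h_2$.

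Put $\lambda=\Lambda_{11}-\Lambda_{22}$. For functions $F,F'$ of the spin, integration by parts in $\theta$ and in $h_l$ gives
$$\langle\partial_\theta F\rangle=\big\langle F\,[h_1s-h_2c+(\lambda-\gamma_1+\gamma_2)sc]\big\rangle,\tag{13}$$
$$\mathbb E\big[h_l\langle F\rangle\langle F'\rangle\big]=\gamma_l\,\mathbb E\big[\langle FS_l\rangle\langle F'\rangle+\langle F\rangle\langle F'S_l\rangle+(n-2)\langle F\rangle\langle F'\rangle\langle S_l\rangle\big],\tag{14}$$
where $(S_1,S_2)=(c,s)$.

*(ii) $\Gamma$ has rank at most one.* Suppose $\gamma_1,\gamma_2>0$, and label the axes so that $\lambda\ge0$. Take $F=-c$ in (13), multiply by $\langle s\rangle$ and apply (14). The result is the Ward identity
$$Q_{22}=\gamma_2\chi_0-\gamma_1\mathbb E\big[\langle sc\rangle^2+(n-2)\langle sc\rangle\langle s\rangle\langle c\rangle\big]-\lambda\,\mathbb E\big[\langle sc^2\rangle\langle s\rangle\big],$$
with
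$$\chi_0=\mathbb E\big[\langle c^2\rangle\langle s^2\rangle+(n-2)\langle c^2\rangle\langle s\rangle^2\big].$$
By the sign rules, the first subtracted term is positive and the second is non-negative. Since $Q_{22}=\gamma_2/t$, we obtain
$$t\chi_0>1.\tag{15}$$

Because $Q$ is positive definite, we may perturb it by the Pauli matrix $\sigma_x$. Use (6) with $N=1$ and $A=\sigma_x$, for which $\mathbb E\langle\rho^{12}\rangle=2Q_{12}=0$. This gives
$$\partial^2_{(0,\sigma_x)}\Phi_t=n(n-1)\,t\,(t\chi-1),$$
where
$$\chi=\chi_0+\mathbb E\big[\langle sc\rangle^2\big]+(n-2)\,\mathbb E\Big[2\langle sc\rangle\langle s\rangle\langle c\rangle+\langle c\rangle^2\big(\langle s^2\rangle+(n-3)\langle s\rangle^2\big)\Big].$$
For $n\ge2$ we have $\langle s^2\rangle+(n-3)\langle s\rangle^2\ge\langle s^2\rangle-\langle s\rangle^2\ge0$, so $\chi\ge\chi_0$. By (15) the second derivative is positive, which is impossible at a local maximum. After relabelling the axes we therefore have (12), with $\gamma_1=tq$, $\gamma_2=0$ and $\lambda=tv$.

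*(iii) Freezing and nematic order occur together.* Now $h_2=0$. Taking $F=sc$ in (13), and applying (14) with $F'=1$, gives
$$v\,\big(1-t\,\mathbb E\langle s^2c^2\rangle\big)=(n-1)\,tq\,\mathbb E\big[\langle s^2c\rangle\langle c\rangle\big].\tag{16}$$
By (5), stability in the direction $(\sigma_x,0)$ requires $t\,\mathbb E\langle s^2c^2\rangle\le1$. If $q>0$, the right-hand side of (16) is positive, and so $v>0$.

If $q=0$, label the axes so that $P_{11}\ge\frac12$. The direction $(0,\mathrm{diag}(1,0))$ stays in $\mathcal C$, and the first derivative along it vanishes by (9). By (6), stability then requires $tP_{11}^2\le1$, so $t\le4$. Since $\langle s^2c^2\rangle<\frac14$, equation (16) forces $v=0$. ∎

We can now complete the proof of Theorem 1. On the family (12),
$$\Phi_t=\frac{nt}8+f(\gamma,\lambda)-\frac{w(\gamma,\lambda)}t,\qquad(\gamma,\lambda)=(tq,tv).$$
Parts (a) and (b) follow from (8) and the two lemmas. The lemmas also show that $(g_1,|\psi|)$ approaches the set of maximizing pairs $(q,v)$.

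To locate the transition we expand $f$ at the origin. Repeated integration by parts shows that its Taylor coefficients are polynomials in $n$. They can therefore be computed at integer $n$, where
$$f=\log\mathrm{Tr}\exp\Big[\gamma\sum_{\alpha<\alpha'}\cos\theta_\alpha\cos\theta_{\alpha'}+\frac\lambda4\sum_\alpha\cos2\theta_\alpha\Big].$$
The cumulant expansion gives
$$f-\frac w4=-\frac n{64}\lambda^2+\frac{n(n-1)}{64}\gamma^2\lambda+\frac{n(n-1)(n-2)}{48}\gamma^3+O\big((\gamma+\lambda)^4\big).\tag{17}$$
As $f$ is also Lipschitz, $f/w$ is bounded and $t_c>0$.

For $n>2$, (17) is positive at $\lambda=0$ and small $\gamma$. For $n=2$ the coefficient of $\gamma^4$ is $\frac1{24}\big(\frac9{64}-\frac3{16}\big)=-\frac1{512}$. Along $\lambda=\gamma^2/2$ we then find
$$f-\frac w4=\frac3{512}\gamma^4+O(\gamma^5).$$
In both cases $t_c<4$.

By the definition of $t_c$, the origin is the only maximizer for $t<t_c$, and it is not a maximizer for $t>t_c$. Fix $t_1\in(t_c,4)$. By (17), $f<w/t_1$ in a punctured neighbourhood of the origin, so the maximizers avoid that neighbourhood for $t_c<t\le t_1$. The closure of the set of all maximizers with $t\in(t_c,t']$ is thus a compact set of non-zero maximizers. By Lemma 2, $q$ and $v$ are bounded away from zero on it. This proves (c). ∎

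---

For strong biases we replace the variational formula by a direct comparison, in which all local moments are folded onto one axis. Let $\mathcal H(\nu)$ be the relative entropy of a spin distribution $\nu$ with respect to the uniform one, and put $m_i=|\int\mathbf S_i\,d\nu|$.

Form the product of the single-site marginals of $\nu$, each rotated so that its mean is $(m_i,0)$. This does not increase $\mathcal H$, so the Gibbs variational principle gives $\log Z(J)\ge\beta\sum_{i<j}J_{ij}m_im_j-\mathcal H(\nu)$. Inserting this in (1), we obtain for every $\nu$
$$\tilde Tp_N\ge\frac1{4\mu}\Big(\frac1N\sum_im_i^2\Big)^2-\frac TN\mathcal H(\nu)-\frac1{4\mu N}.\tag{18}$$

For an upper bound, let $\nu_J$ be the Boltzmann distribution. Let $\mathcal H_W$ be the relative entropy of the stationary law of $W$ with respect to its Gaussian reference law. Then
$$\log\tilde Z=\tilde\beta\sum_{i<j}\overline{J_{ij}G_{ij}}-n\,\overline{\mathcal H(\nu_J)}-\mathcal H_W .$$
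Talagrand's transport inequality [16] provides, for each $B$, a joint law of $W$ and a sample $W'$ from the reference law such that
$$\sum_{i<j}\overline{(W_{ij}-W'_{ij})^2}\le\frac{2\tilde J}N\,\mathcal H_W .$$

The matrix $B+W'$, taken with zero diagonal, is a Gaussian Wigner matrix whose mean largest eigenvalue tends to $2\sqrt{\tilde J+\tilde B}$. Since $G\succeq0$ has trace $N$, the sum $\sum_{i<j}(B+W')_{ij}G_{ij}$ is at most $N/2$ times that eigenvalue. For the remainder $x=W_{ij}-W'_{ij}$ we use
$$\tilde\beta xG_{ij}-\frac{Nx^2}{2\tilde J}\le\frac{\tilde\beta^2\tilde J}{2N}G_{ij}^2 .$$
Altogether,
$$\tilde Tp_N\le\sqrt{\tilde J+\tilde B}+\frac1{4\mu}\mathbb E\sum_jg_j^2-\frac TN\mathbb E\,\mathcal H(\nu_J)+o(1).\tag{19}$$

To prove (2), divide the configurations into cells according to the point nearest to $\Pi S$ in the net used for (10). Condition $\nu_J$ on each cell. Averaged over cells, the conditioned distributions have relative entropy at most $\mathcal H(\nu_J)+k\log(9N)$, and $\sum_im_i^2$ at least
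$$\langle\|\Pi S\|^2\rangle-1=N\sum_{j\le k}g_j-1.$$
Apply (18) to each of them, average using Jensen's inequality, and compare with (19). The entropies cancel, leaving
$$\mathbb E\Big[\Big(\sum_{j\le k}g_j\Big)^2-\sum_jg_j^2\Big]\le4\mu\sqrt{\tilde J+\tilde B}+o(1).$$
The bracket is at least $2\sum_{j\ge2}g_j^2-3/k$. Letting $N\to\infty$ and then $k\to\infty$ gives (2).

To prove (3), apply (18) to independent angles uniform on $[-\epsilon,\epsilon]$, with $\epsilon^2=3\mu T$. Then $m_i^4\ge1-2\mu T$ and $\mathcal H=N\log(\pi/\epsilon)$. Dropping the entropy in (19) and using $e\pi^2/3<9$, we get
$$\mathbb E\sum_jg_j^2\ge1-4\mu\sqrt{\tilde J+\tilde B}-2\mu T\log\frac9{\mu T}-o(1).$$
Finally $\sum_jg_j^2\le\langle\|SS^{\mathsf T}/N\|^2\rangle=\frac12(1+\langle|\psi|^2\rangle)$, which completes the proof of Theorem 2. ∎

---

Let us compare these results with the replica phase diagram. At $X=(\frac12I,\frac12q_1I)$, equation (9) is the SG1 equation of [9], which involves $\tilde B$ only through $t$. Step (ii) of Lemma 2 shows that for $n\ge2$ every solution with $q_1>0$ is an unstable stationary point of $\Phi_t$. The unstable direction is the order parameter called $u_{aa}^{\alpha\beta}$ in [9,10]. It is set to zero there before the Hessian is computed, which is why the de Almeida–Thouless analysis [17] does not detect it.

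For Ising spins the transition changes order at $n=2$ [5], and the isotropic Ansatz predicts the same for XY spins, at $t=4$. Under the hypothesis of Theorem 1 this point is pre-empted. Since $f$ and $w$ are continuous in $n$, and (8) and Lemma 1 hold for $n>1$, the same hypothesis makes the paramagnet give way before $t=4$ for $n$ slightly below 2 as well.

The condition $\tilde T>\sqrt{\tilde B}$ includes frozen states when $\tilde J+\tilde B>n^2t_c\tilde B$, for instance when $n=2$ and $\tilde J\ge15\tilde B$. It does not reach the ordered phases drawn in [9] for $\tilde B=1$ and $\tilde J=3$. For those values our rigorous information on the ordered state comes from Theorem 2. By (2), an isotropic state must have $q_1^2\le16\tilde T/3$. By (3), there is nematic order throughout $T\le\frac12$, $\tilde T\le\frac1{10}$, a region that contains every ratio $n>0$.

Some restriction on $n$ is necessary in Theorem 1. For $n=1$ and $\tilde B=0$, integrating out the couplings gives the spins the mean-field weight $\exp(tN|\psi|^2/8)$, so $\psi\to0$ for $t<8$. Given $S$, the matrix $\beta J$ is, off the diagonal, $tSS^{\mathsf T}/N$ plus Gaussian noise of variance $t/N$. For $4<t<8$, the squared projection of its leading eigenvector on the column space of $S$ tends to $1-4/t$ [18]. Hence $\liminf_N\mathbb Eg_1\ge\frac12(1-4/t)>0$, and in this window the spins freeze without nematic order.

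---

In conclusion, for $n\ge2$ and $\tilde T>\sqrt{\tilde B}$ the XY spin-glass with slow couplings has no isotropic frozen phase. It passes discontinuously from the paramagnet to a nematic state with collinear frozen moments. This mechanism has no Ising counterpart, so the resemblance between the two replica phase diagrams is in part a consequence of the isotropic Ansatz. For any fixed $\tilde J$ and $\tilde B$, nematic order is present when both temperatures are low enough. The boundary of the nematic region for $n<2$, and exact collinearity for strong biases, remain open.
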